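\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Linear-Time Computing for Distance Covariance\\ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huo and Sz\'ekely showed that the unbiased estimator $\Omega_n$ of the squared distance covariance of two real-valued variables can be computed in $O(n\log n)$ operations. We remove both the logarithm and the restriction to one dimension, at the price of a numerical error that is smaller than the sampling error by a power of $n$. Let the two vectors have fixed dimensions $p$ and $q$, let $d=\max(p,q)$, and let $\eta>0$. For every sample, scaled to unit mean absolute deviations, $O(n)$ operations give $\Omega_n$ deterministically with error $O(n^{-1-1/d+\eta})$. They also give an exactly unbiased randomized value with root mean squared error $O(n^{-3/2-1/d+\eta})$. Both exponents are optimal among algorithms that use only the values and the smoothness of the distance function. Any smaller error $\varepsilon$ is reached deterministically in $O(n\log^{p+q+2}(1/\varepsilon))$ operations, whereas zero error requires quadratically many operations once $d\ge2$.
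\end{abstract}

\section{Introduction}

Distance covariance (Sz\'ekely, Rizzo and Bakirov 2007) vanishes exactly when two random vectors are independent. Its unbiased estimator $\Omega_n$ involves all pairs of the $n$ observations. For two real-valued variables, Huo and Sz\'ekely (2016) evaluate it in $O(n\log n)$ operations, and Chaudhuri and Hu (2019) obtain the same order by merge sorting. In both methods the logarithm remains even if the order of each sample is supplied for free. Neither method covers vectors.

For vectors, the fast methods are approximate, and the accuracy required of them is high. Under independence $\Omega_n$ is of order $1/n$, so an approximation can stand in for it only if the error is $o(1/n)$. Huang and Huo (2017) average the univariate statistic over $K$ random projections in $O(Kn\log n)$ operations. Their Monte Carlo error decreases as $K^{-1/2}$, so reducing it by a factor $n^{c}$ multiplies the cost by $n^{2c}$. Zhang et al.\ (2018) study block, Nystr\"om and random feature substitutes for the related kernel statistic. For two-sample testing with products of univariate kernels, Choi, Pandey and Sarkar (2026) obtain polynomially small errors at a cost of $n$ times a power of $\log n$ that grows with the dimension.

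In this paper we show that $O(n)$ operations give an error well below $1/n$, in any fixed dimensions $p$ and $q$ and on every sample. With $d=\max(p,q)$ and any $\eta>0$, the error is $O(n^{-1-1/d+\eta})$ for a deterministic algorithm and $O(n^{-3/2-1/d+\eta})$ for an unbiased randomized one. For real-valued variables these rates are $n^{-2+\eta}$ and $n^{-5/2+\eta}$. The error is measured in units of the mean absolute deviations, so no assumption on densities or tails is involved. We also give an algorithm whose cost is polylogarithmic in the inverse error, and lower bounds that match the two exponents.

The main idea is to interpolate the product of distances on grids that are refined by a small power of $n$ at each step. A bounded number of grids and a bounded interpolation degree then give any prescribed polynomial accuracy. On such grids there are too many interacting pairs of boxes to process in linear time. We process the pairs in which one box holds many observations. We then prove that the remaining pairs contribute very little, except at a few observations, which can be found and treated separately.

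Several ingredients are classical. Replacing a distant group of points by a short expansion is due to Barnes and Hut (1986) and Greengard and Rokhlin (1987), and we use the interpolation form described by Fong and Darve (2009). Those methods pay logarithmic factors for polynomial accuracy, and they assume that the kernel is singular only where the two points coincide. Our kernel is singular wherever $x=x'$ or $y=y'$. We handle this by refining the two variables separately, as in the range searching structures of bounded depth of Bentley and Maurer (1980). Correcting a cheap approximation by sampled differences is the multilevel Monte Carlo principle (Heinrich 1998). Madan et al.\ (2025) use the Barnes--Hut approximation as a control variate in a similar spirit.

Section \ref{sec:review} recalls the estimator and fixes the model of computation. Section \ref{sec:reform} reduces the problem to row sums and decomposes them over grids. Section \ref{sec:fast} contains the algorithms and the main theorem. Section \ref{sec:opt} gives statistical consequences and lower bounds, and Section \ref{sec:conclude} concludes. A step-by-step description of the algorithms and the more technical proofs are in the Appendix.

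\section{A Review of Distance Covariance}
\label{sec:review}

Let $X\in\R^p$ and $Y\in\R^q$ have finite first moments, and let $|\cdot|$ be the Euclidean norm. Throughout, $d=\max(p,q)$ and $D=p+q$.

\begin{defn}
If $(X',Y')$ and $(X'',Y'')$ are independent copies of $(X,Y)$, the squared distance covariance is
\[
\mathcal V^2(X,Y)=E|X-X'||Y-Y'|-2E|X-X'||Y-Y''|+E|X-X'|\,E|Y-Y'|,
\]
provided that $E|X||Y|<\infty$. Sz\'ekely, Rizzo and Bakirov (2007) give a definition that does not need this last condition.
\end{defn}

For a sample $(x_i,y_i)$, $1\le i\le n$, with $n\ge4$, put $a_{ij}=|x_i-x_j|$, $b_{ij}=|y_i-y_j|$ and $c_{ij}=a_{ij}b_{ij}$. A dot in place of an index denotes summation over that index. The unbiased estimator of $\mathcal V^2(X,Y)$ introduced by Sz\'ekely and Rizzo (2014) is, in the form given by Huo and Sz\'ekely (2016),
\begin{equation}\label{eq:Omega}
\Omega_n=\frac{c_{\cdot\cdot}}{n(n-3)}-\frac{2\sum_i a_{i\cdot}b_{i\cdot}}{n(n-2)(n-3)}+\frac{a_{\cdot\cdot}b_{\cdot\cdot}}{n(n-1)(n-2)(n-3)}.
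\end{equation}
Since $\Omega_n$ is homogeneous of degree one in each sample, we measure errors in units of $\sigma_x\sigma_y$, where
\[
\sigma_x=\frac1n\sum_{i=1}^n|x_i-\bar x|,\qquad \sigma_y=\frac1n\sum_{i=1}^n|y_i-\bar y|.
\]

We count operations on exact real numbers. An operation is an addition, subtraction, multiplication, division, square root, comparison or array access, or taking the integer part of a number between $0$ and $n$. The last of these serves to place observations in bins, as for a histogram. A randomized algorithm may also draw a uniform index from $\{1,\dots,n\}$.

The linear-time algorithms use only the following property of the distance.

\begin{defn}\label{def:regular}
A symmetric function $K:\R^p\times\R^p\to\R$ with $K(x,x)=0$ is an \emph{$L$-regular kernel} if it is $L$ times continuously differentiable on $\{x\ne x'\}$ and satisfies there
\begin{equation}\label{eq:regular}
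|\partial_u^jK(x,x')|\le4\,j!\,|x-x'|^{1-j},\qquad 0\le j\le L,
\end{equation}
where $u$ is any one of the $2p$ coordinates of $(x,x')$.
\end{defn}

\begin{lem}\label{lem:euclid}
The kernel $|x-x'|$ satisfies \eqref{eq:regular} for all $j\ge0$, with $2$ in place of $4$.
\end{lem}

The proof is in the Appendix. From now on we allow $a_{ij}=K_1(x_i,x_j)$ and $b_{ij}=K_2(y_i,y_j)$ in \eqref{eq:Omega}, for any $L$-regular kernels that can be evaluated in $O(1)$ operations.

\section{The Unbiased Estimator: Reformulation and Decomposition over Grids}
\label{sec:reform}

Section \ref{sec:rows} shows that it is enough to approximate row sums. Section \ref{sec:grids} splits each row sum into smooth pieces.

\subsection{Reformulation}
\label{sec:rows}

If $\sigma_x\sigma_y=0$, then $\Omega_n=0$. Otherwise replace $x_i$ by $(x_i-\bar x)/\sigma_x$ and $K_1(x,x')$ by $K_1(\bar x+\sigma_xx,\bar x+\sigma_xx')/\sigma_x$, and do likewise for $y$. This takes $O(n)$ operations, preserves \eqref{eq:regular}, and divides $\Omega_n$ by $\sigma_x\sigma_y$. In the lemmas of this section and the next we may therefore assume
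\begin{equation}\label{eq:normal}
\bar x=0,\qquad\bar y=0,\qquad\sum_i|x_i|=\sum_i|y_i|=n.
\end{equation}
Then $|x_i|=|\sum_{j\ne i}x_j|\le n-|x_i|$, so $|x_i|\le n/2$. In the same way $|y_i|\le n/2$. Write
\begin{equation}\label{eq:phi}
\Omega_n=\sum_{i=1}^n\varphi_i+\frac{(\sum_ia_{i\cdot})(\sum_ib_{i\cdot})}{n(n-1)(n-2)(n-3)},\qquad
\varphi_i=\frac{c_{i\cdot}}{n(n-3)}-\frac{2a_{i\cdot}b_{i\cdot}}{n(n-2)(n-3)}.
\end{equation}

\begin{lem}\label{lem:stable}
There is an absolute constant $C$ with the following property. If $a_{i\cdot}$, $b_{i\cdot}$ and $c_{i\cdot}$ are each changed by at most $\Delta$, then $\varphi_i$ changes by at most
\[
C\left\{(1+|x_i|+|y_i|)\,\Delta/n^2+\Delta^2/n^3\right\}.
\]
If this is done for every $i$, the expression for $\Omega_n$ in \eqref{eq:phi} changes by at most $C(\Delta/n+\Delta^2/n^2)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By \eqref{eq:regular} with $j=0$ and \eqref{eq:normal}, we have $|a_{i\cdot}|\le4n(1+|x_i|)$ and $|a_{\cdot\cdot}|\le8n^2$, and similarly for $b$. Hence $a_{i\cdot}b_{i\cdot}$ changes by at most $4n(2+|x_i|+|y_i|)\Delta+\Delta^2$, and $a_{\cdot\cdot}b_{\cdot\cdot}$ changes by at most $16n^3\Delta+n^2\Delta^2$. Insert these bounds in \eqref{eq:phi} and use $\sum_i(1+|x_i|+|y_i|)=3n$.
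\end{proof}

All three kinds of row sums have the form
\begin{equation}\label{eq:R}
R_i=\sum_{j=1}^nF(z_i,z_j),\qquad F(z,z')=\prod_{\nu=1}^rK^\nu(z^\nu,z'^\nu).
\end{equation}
Here $z=(z^1,\dots,z^r)$ consists of $r\in\{1,2\}$ blocks and each $K^\nu$ is $L$-regular. For $c_{i\cdot}$ we take $z_i=(x_i,y_i)$. For $a_{i\cdot}$ and $b_{i\cdot}$ we take the single block $x_i$ or $y_i$. Let $p_\nu\le d$ be the dimension of block $\nu$.

\subsection{Decomposing the Row Sums}
\label{sec:grids}

Fix integers $s\ge2$ and $L\ge2$, and set
\begin{equation}\label{eq:param}
h_k=2ns^{-k},\qquad G=(3s^2)^D,\qquad \delta=128\,dD\,n^3\,(36^D/s)^L.
\end{equation}
For $0\le k\le L+1$, divide $[-n,n)^{p_\nu}$ into half-open cubes of side $h_k$, indexed by integer vectors in the natural way. These are the cubes of level $k$. For $k\ge1$, each lies in one cube of level $k-1$, its parent.

Two cubes of the same level are \emph{near} if their indices differ by at most $s$ in every coordinate. They are \emph{separated} if they are not near but their parents are. A cube is separated from at most $\{s(2s+1)\}^{p_\nu}\le(3s^2)^{p_\nu}$ others. If $u$ and $u'$ lie in the closures of separated cubes of level $k$, then
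\begin{equation}\label{eq:sep}
sh_k\le|u-u'|\le2\sqrt d\,s^2h_k.
\end{equation}
The single cube of level $0$ is near itself, and near cubes have near parents. So for any two points, either their cubes are separated at exactly one level in $\{1,\dots,L+1\}$, or their cubes are near at every level. In the second case their distance is at most $\sqrt d\,(s+1)h_{L+1}\le4\sqrt d\,ns^{-L}$.

\begin{defn}
For $\bk=(k_1,\dots,k_r)\in\{1,\dots,L+1\}^r$, a \emph{$\bk$-box} is a product over $\nu$ of one cube of level $k_\nu$ in block $\nu$. The $\bk$-box containing $z_i$ is denoted by $Q_\bk(i)$. Two $\bk$-boxes are \emph{partners}, written $Q\sim Q'$, if their cubes are separated in every block.
\end{defn}

Every box has at most $G$ partners. For each pair $(i,j)$ there is at most one $\bk$ with $Q_\bk(i)\sim Q_\bk(j)$. If there is none, we call the pair \emph{unresolved}.

On the closure of a box $Q$ take the product grid with $L$ equally spaced nodes in each coordinate, endpoints included. It has at most $L^D$ nodes $\xi$. Let $\ell^Q_\xi$ be the corresponding Lagrange polynomials, and let $I_Qf=\sum_\xi f(\xi)\ell^Q_\xi$. Define
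\begin{equation}\label{eq:weights}
\omega^Q_\xi=\sum_{j:\,z_j\in Q}\ell^Q_\xi(z_j),\qquad F_Q(z)=\sum_\xi\omega^Q_\xi F(z,\xi).
\end{equation}
Thus $F_Q$ replaces the observations in $Q$ by weighted nodes. It is zero if $Q$ contains no observation.

\begin{lem}\label{lem:interp}
\textup{(a)} If $(i,j)$ is unresolved, then $|F(z_i,z_j)|\le\delta/n$.

\textup{(b)} Let $Q\sim Q'$, let $z\in Q$, and let $Q'$ contain $n'$ observations. Then $F_{Q'}(z)$ and $(I_QF_{Q'})(z)$ each differ from $\sum_{j:\,z_j\in Q'}F(z,z_j)$ by at most $n'\delta/n$.
\end{lem}

The proof is in the Appendix.

\section{Fast Algorithm}
\label{sec:fast}

We construct two approximations of $R_i$. The first is very accurate, but costs about $G$ operations for each $i$. Define the \emph{fine value}
\begin{equation}\label{eq:fine}
R_i^*=\sum_\bk\ \sum_{Q'\sim Q_\bk(i)}F_{Q'}(z_i).
\end{equation}

\begin{lem}\label{lem:fine}
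We have $|R_i^*-R_i|\le\delta$ for all $i$. For any list $S$ of indices, the values $R_i^*$, $i\in S$, can be computed in $O\big(L^{D+2}(n+s+G|S|)\big)$ operations. The implied constant depends only on $p$ and $q$.
\end{lem}

The proof is in the Appendix. The second approximation costs a bounded number of operations per observation, however large $G$ is. It is the key to the linear running time.

\begin{lem}\label{lem:rough}
In $O(n+s)$ operations one can compute \emph{rough values} $R_1',\dots,R_n'$ such that
\[
|R_i'-R_i|\le\delta+CG^{11}n^{-1/d}\qquad\text{for every }i.
\]
Here $C$ and the implied constant depend only on $p$, $q$ and $L$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:rough}]
The number of level vectors $\bk$ and the number of nodes in a box are now constants. Call a box \emph{heavy} if it contains at least $G$ observations, and \emph{light} otherwise.

\emph{Step 1: pairs that involve a heavy box.} For a box $Q$ let
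\begin{equation}\label{eq:P}
P_Q=\sum_{\substack{Q'\sim Q\\ Q\text{ or }Q'\text{ heavy}}}I_QF_{Q'},
\qquad\text{and put}\qquad R_i^\circ=\sum_\bk P_{Q_\bk(i)}(z_i).
\end{equation}
For each $\bk$ there are at most $n/G$ heavy boxes, each with at most $G$ partners. So at most $2n$ ordered pairs $(Q,Q')$ occur in \eqref{eq:P}. They can be listed and matched with the nonempty boxes in $O(n+s)$ operations, by radix sorting as in the proof of Lemma \ref{lem:fine}. The weights \eqref{eq:weights} take $O(n)$ operations. We store $P_Q$ by its values at the nodes of $Q$. Adding one pair then takes $O(1)$ operations, and so does evaluating $P_Q$ at one point. Hence all $R_i^\circ$ are obtained in $O(n+s)$ operations.

Say that $j$ is \emph{omitted for $i$} if, for some $\bk$, the boxes $Q_\bk(i)$ and $Q_\bk(j)$ are partners and both are light. For each $i$, at most $(L+1)^2G^2$ indices are omitted. By Lemma \ref{lem:interp},
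\begin{equation}\label{eq:omitted}
|R_i^\circ-R_i|\le\delta+\sum_{j\text{ omitted for }i}|F(z_i,z_j)|.
\end{equation}

\emph{Step 2: exceptional indices.} Put
\[
\rho=G^3,\qquad\tau=16\rho^2(G^2/n)^{1/d},\qquad w_\bk=\prod_{\nu=1}^rh_{k_\nu}.
\]
Call $z_i$ an \emph{outlier} if $\max_\nu|z_i^\nu|>\rho$. Call $i$ \emph{exceptional} if at least one of the following holds.
\begin{itemize}
\item[(E1)] The observation $z_i$ is an outlier.
\item[(E2)] For some $\bk$, the box $Q_\bk(i)$ is light and has a partner that contains an outlier.
\item[(E3)] For some $\bk$ with $\max_\nu h_{k_\nu}\le\rho$ and $w_\bk>\tau$, the box $Q_\bk(i)$ is light.
\end{itemize}
By \eqref{eq:normal} there are at most $2n/\rho$ outliers. For a given $\bk$, condition (E2) therefore holds for at most $(2n/\rho)\cdot G\cdot G=2n/G$ indices. Next fix $\bk$ as in (E3). The observations that are not outliers occupy at most
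\[
\prod_{\nu=1}^r\Big(\frac{2\rho}{h_{k_\nu}}+2\Big)^{p_\nu}
\le\prod_{\nu=1}^r\Big(\frac{4\rho}{h_{k_\nu}}\Big)^{d}
\le\Big(\frac{16\rho^2}{\tau}\Big)^d=\frac n{G^2}
\]
of the $\bk$-boxes. At most $n/G$ of these observations lie in light boxes. In total, $O(n/G)$ indices are exceptional.

They can be found in $O(n+s)$ operations. For (E2) we look up the at most $2nG/\rho$ partners of the boxes containing outliers. The inequality $w_\bk>\tau$ is tested by comparing $d$th powers. Now set $R_i'=R_i^*$ if $i$ is exceptional, and $R_i'=R_i^\circ$ otherwise. By Lemma \ref{lem:fine}, the exceptional indices cost $O(n+s)$ operations altogether, and their errors are at most $\delta$.

\emph{Step 3: the other indices.} Suppose that $i$ is not exceptional and that $j$ is omitted for $i$, through the level vector $\bk$. Since (E1) and (E2) fail, neither $z_i$ nor $z_j$ is an outlier. By \eqref{eq:sep},
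\[
sh_{k_\nu}\le|z_i^\nu-z_j^\nu|\le2\rho,
\]
so $h_{k_\nu}\le\rho$ for each $\nu$. Since $Q_\bk(i)$ is light and (E3) fails, it follows that $w_\bk\le\tau$. Now \eqref{eq:regular}, \eqref{eq:sep} and $s^4\le G$ give
\[
|F(z_i,z_j)|\le(8\sqrt d\,s^2)^rw_\bk\le64\,d\,G\tau.
\]
The sum in \eqref{eq:omitted} is thus at most $64d(L+1)^2G^3\tau\le1024\,d(L+1)^2G^{11}n^{-1/d}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $p,q\ge1$ and $0<\eta<1$, and let $d=\max(p,q)$. There is a constant $C=C(p,q,\eta)$ such that the following hold for every sample of size $n\ge4$ in $\R^p\times\R^q$.
\begin{enumerate}
\item[\textup{(i)}] A deterministic algorithm computes, in $O(n)$ operations, a number $\Omega_n'$ with
\[
|\Omega_n'-\Omega_n|\le C\,\sigma_x\sigma_y\,n^{-1-1/d+\eta}.
\]
\item[\textup{(ii)}] A randomized algorithm computes, always in $O(n)$ operations, a number $\widehat\Omega_n$ with
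\[
E\,\widehat\Omega_n=\Omega_n,\qquad\big\{E(\widehat\Omega_n-\Omega_n)^2\big\}^{1/2}\le C\,\sigma_x\sigma_y\,n^{-3/2-1/d+\eta}.
\]
The expectations are over the random choices of the algorithm.
\item[\textup{(iii)}] For every $0<\varepsilon\le1/2$, a deterministic algorithm computes $\Omega_n$ with error at most $\varepsilon\sigma_x\sigma_y$ in $O\big(n\log^{p+q+2}(1/\varepsilon)\big)$ operations.
\end{enumerate}
All three parts hold for Euclidean distances. Parts \textup{(i)} and \textup{(ii)} hold for all $L$-regular kernels, where $L=6\lceil26(p+q)/\eta\rceil$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Assume \eqref{eq:normal}. The letter $C$ denotes constants that depend only on $p$, $q$ and $\eta$. For (i) and (ii), take
\begin{equation}\label{eq:choice}
m=\lceil26D/\eta\rceil,\qquad s=\lceil n^{1/m}\rceil,\qquad L=6m.
\end{equation}
Then $2\le s\le n$, $G^{13}\le Cn^\eta$ and $\delta\le Cn^{-3}$. The errors in Lemmas \ref{lem:fine} and \ref{lem:rough} are therefore at most
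\[
\Delta=C_0G^{11}n^{-1/d}
\]
for a constant $C_0\ge1$. Note that $G\le Cn$ and $1/n\le\Delta\le Cn$.

\emph{Part (i).} Compute the rough values $a_{i\cdot}',b_{i\cdot}',c_{i\cdot}'$ by Lemma \ref{lem:rough}. For the at most $2n/G$ indices with $|x_i|+|y_i|>G$, redefine all three to be the fine values; this is needed only in part (ii). The cost is $O(n)$. Let $\Omega_n'$ be the result of inserting the rough values in \eqref{eq:phi}. Lemma \ref{lem:stable} gives
\[
|\Omega_n'-\Omega_n|\le C\Delta/n\le Cn^{-1-1/d+\eta}.
\]

\emph{Part (ii).} Let $\varphi_i'$ and $\varphi_i^*$ be formed as in \eqref{eq:phi} from the rough and the fine values. Let $v=(v_i)$ be one of the sequences $\varphi=(\varphi_i)$, $a=(a_{i\cdot})$ and $b=(b_{i\cdot})$. Put $M=\lceil n/G\rceil$, draw independent uniform indices $J_0,\dots,J_M$, and define
\begin{equation}\label{eq:T}
T(v)=\sum_{i=1}^nv_i'+\frac nM\sum_{\mu=1}^M\big(v^*_{J_\mu}-v'_{J_\mu}\big)+n\big(v_{J_0}-v^*_{J_0}\big).
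\end{equation}
The $M+1$ fine values cost $O(n+G(M+1))=O(n)$ operations by Lemma \ref{lem:fine}. The one exact value $v_{J_0}$ costs $O(n)$ by direct summation. Taking expectations makes \eqref{eq:T} telescope, so $ET(v)=\sum_iv_i$. By independence,
\[
\Var T(v)\le nG\max_i|v_i^*-v_i'|^2+n^2\max_i|v_i-v_i^*|^2.
\]

If $|x_i|+|y_i|>G$, then $\varphi_i^*=\varphi_i'$. Otherwise Lemma \ref{lem:stable} gives $|\varphi_i^*-\varphi_i'|\le CG\Delta/n^2$. Since $|x_i|+|y_i|\le n$, the same lemma gives $|\varphi_i-\varphi_i^*|\le C\delta/n$ for every $i$. Therefore
\[
\Var T(\varphi)\le CG^3\Delta^2n^{-3}+C\delta^2\le CG^3\Delta^2n^{-3}.
\]
The variances of $T(a)$ and $T(b)$ are at most $V=4nG\Delta^2+n^2\delta^2$, and $V\le CnG\Delta^2\le Cn^4$.

Use independent draws for the three sequences, and set
\begin{equation}\label{eq:hat}
\widehat\Omega_n=T(\varphi)+\frac{T(a)\,T(b)}{n(n-1)(n-2)(n-3)}.
\end{equation}
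By independence and \eqref{eq:phi}, $E\widehat\Omega_n=\Omega_n$. Also
\[
\Var\{T(a)T(b)\}\le(a_{\cdot\cdot}^2+b_{\cdot\cdot}^2)V+V^2\le Cn^4V\le Cn^5G\Delta^2.
\]
Consequently
\[
\Var\widehat\Omega_n\le CG^3\Delta^2n^{-3}\le CG^{25}n^{-3-2/d}\le Cn^{-3-2/d+2\eta}.
\]

\emph{Part (iii).} Part (i) with $\eta=1/(2d)$ has error at most $C_1/n$, where $C_1=C_1(p,q)$. This settles the case $\varepsilon\ge C_1/n$. Otherwise $n<C_1/\varepsilon$. Take $s=2\cdot36^D$, so that $G$ is a constant and $\delta=128dDn^32^{-L}$. By Lemma \ref{lem:euclid} we may use any $L$. Some $L=O(\log(1/\varepsilon))$ makes $\delta$ so small that the last bound of Lemma \ref{lem:stable}, with $\Delta=\delta$, is at most $\varepsilon$. Compute all the fine values and insert them in \eqref{eq:phi}. By Lemma \ref{lem:fine} this takes $O(nL^{D+2})$ operations.
\end{proof}

Lemma \ref{lem:rough} controls every single row sum. For univariate data of limited resolution, the error can therefore be removed by rounding.

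\begin{cor}\label{cor:exact}
Fix $0<\gamma<1$. If $p=q=1$, the observations are integers, and $(1+\sigma_x)(1+\sigma_y)\le n^{1-\gamma}$, then the Euclidean $\Omega_n$ can be computed exactly in $O(n)$ operations.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Take $\eta=\gamma/2$ in \eqref{eq:choice}. On the original scale, the rough values of all three kinds have errors at most $(1+\sigma_x)(1+\sigma_y)\Delta\le Cn^{-\gamma/2}$. This is less than $1/2$ once $n$ exceeds a constant, and smaller samples are treated directly. The true row sums are integers of size $O(n^4)$. Each is recovered by rounding, which takes $O(1)$ operations through its digits in base $n$. Now apply \eqref{eq:Omega}.
\end{proof}

\section{Statistical Consequences and Optimality}
\label{sec:opt}

Section \ref{sec:stat} shows that the linear-time statistics can replace $\Omega_n$ in large-sample inference. Sections \ref{sec:lower} and \ref{sec:exact} examine how far Theorem \ref{th:main} can be improved.

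\subsection{Estimation and Testing}
\label{sec:stat}

\begin{cor}\label{cor:stat}
Let the observations be independent copies of $(X,Y)$, with $E|X|+E|Y|<\infty$. Use Euclidean distances and $\eta<1/d$. Then
\[
n(\Omega_n'-\Omega_n)\to0\ \text{ almost surely},\qquad n^{3/2}(\widehat\Omega_n-\Omega_n)\to0\ \text{ in probability}.
\]
Hence any limit law of $n\Omega_n$, or of $\sqrt n\{\Omega_n-\mathcal V^2(X,Y)\}$, also holds with $\Omega_n'$ or $\widehat\Omega_n$ in place of $\Omega_n$. If in addition $E|X||Y|<\infty$, then $\widehat\Omega_n$ is an unbiased estimator of $\mathcal V^2(X,Y)$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
We have $\sigma_x\le2n^{-1}\sum_i|X_i|$, and likewise for $\sigma_y$. By the strong law, $\sigma_x\sigma_y$ is almost surely bounded in $n$. The two limits follow from Theorem \ref{th:main} and Chebyshev's inequality, applied conditionally on the sample. Slutsky's theorem transfers the limit laws. If $E|X||Y|<\infty$, then $E\sigma_x\sigma_y<\infty$. Thus $\widehat\Omega_n-\Omega_n$ is integrable, and its conditional mean is zero.
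\end{proof}

\subsection{Sharpness of the Exponents}
\label{sec:lower}

The algorithms in parts (i) and (ii) of Theorem \ref{th:main} see the kernels only through $O(n)$ evaluations. No algorithm of this kind has better exponents, whatever finite order of smoothness it assumes and however much other computation it does.

\begin{theorem}\label{th:lower}
Fix positive integers $p$, $q$, $L$ and $A$. There is $c>0$ such that, for all large $n$, some sample of size $n$ with $\sigma_x\sigma_y>0$ has the following property. Consider an algorithm that knows the sample and accesses the kernels only through at most $An$ evaluations, at adaptively chosen points.
\begin{enumerate}
\item[\textup{(i)}] If it is deterministic, its error in $\Omega_n$ is at least $c\,\sigma_x\sigma_y\,n^{-1-1/d}$ for some pair of $L$-regular kernels.
\item[\textup{(ii)}] If it is randomized, its root mean squared error is at least $c\,\sigma_x\sigma_y\,n^{-3/2-1/d}$ for some pair of $L$-regular kernels.
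\end{enumerate}
\end{theorem}

The proof, given in the Appendix, adapts the argument with disjoint bumps that Bakhvalov (1959) introduced for numerical integration.

\subsection{Exact Evaluation for Vectors}
\label{sec:exact}

For vectors, some error has to be allowed in any subquadratic algorithm. Shamos and Yuval (1976) proved a quadratic lower bound for the mean distance among $n$ points in the plane. The corresponding statement for distance covariance is as follows.

\begin{prop}\label{prop:roots}
Let $d\ge2$ and let $n$ be large. Suppose that a deterministic algorithm computes the Euclidean $\Omega_n$ exactly for every real sample of size $n$, with a bounded number of the operations of Section \ref{sec:review}. Then it takes at least $n(n-1)/2$ square roots on some sample.
\end{prop}

A proof by field degrees is in the Appendix.

\section{Conclusion}
\label{sec:conclude}

In every fixed dimension, linear time suffices to obtain the unbiased distance covariance statistic with an error that is smaller than $1/n$ by a power of $n$. The randomized version remains exactly unbiased, and a polylogarithmic overhead buys any polynomial accuracy.

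The results have three limitations. First, they are asymptotic. The constants grow quickly with $p+q$ and $1/\eta$, and we have studied neither rounding errors nor an implementation. Second, for arbitrary univariate data we do not obtain the exact value in linear time; Corollary \ref{cor:exact} needs limited resolution. Third, Theorem \ref{th:lower} concerns the class of regular kernels. It leaves open whether special properties of the Euclidean norm allow better exponents.

\appendix

\section{Algorithms}

Algorithm 1 carries out parts (i) and (ii) of Theorem \ref{th:main}. It calls Algorithm 2, which follows the proof of Lemma \ref{lem:rough}.

\medskip
\noindent\textbf{Algorithm 1: Distance Covariance in Linear Time}

\noindent\textbf{Inputs:} Observations $(x_i,y_i)$, $1\le i\le n$, and $\eta\in(0,1)$.

\noindent\textbf{Outputs:} $\Omega_n'$ and $\widehat\Omega_n$.
\begin{enumerate}
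\item Compute $\sigma_x$ and $\sigma_y$. If their product is zero, return zero for both outputs. Otherwise normalize as in \eqref{eq:normal}, and choose $s$, $L$ and $G$ by \eqref{eq:choice} and \eqref{eq:param}.
\item Run Algorithm 2 for each of $a_{i\cdot}$, $b_{i\cdot}$ and $c_{i\cdot}$.
\item Wherever $|x_i|+|y_i|>G$, replace the three results by the fine values \eqref{eq:fine}.
\item Obtain $\Omega_n'$ from \eqref{eq:phi}.
\item Compute $T(\varphi)$, $T(a)$ and $T(b)$ from \eqref{eq:T} with independent draws. Obtain $\widehat\Omega_n$ from \eqref{eq:hat}.
\item Multiply both outputs by $\sigma_x\sigma_y$.
\end{enumerate}

\noindent\textbf{Algorithm 2: Rough Row Sums}

\noindent\textbf{Inputs:} Normalized points $z_1,\dots,z_n$, the function $F$ of \eqref{eq:R}, and $s$, $L$.

\noindent\textbf{Outputs:} $R_1',\dots,R_n'$.
\begin{enumerate}
\item Set $R_i'=0$ for all $i$.
\item For each $\bk\in\{1,\dots,L+1\}^r$:
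\begin{enumerate}
\item Group the observations by $\bk$-box, and compute the weights \eqref{eq:weights}.
\item List the ordered pairs $(Q,Q')$ of nonempty partners of which at least one is heavy. For each pair, add the values of $F_{Q'}$ at the nodes of $Q$ to those of $P_Q$, which start at zero.
\item Add $P_{Q_\bk(i)}(z_i)$ to $R_i'$ for every $i$.
\item Mark the indices that satisfy (E1), or that satisfy (E2) or (E3) for this $\bk$.
\end{enumerate}
\item For the marked indices, replace $R_i'$ by the fine value \eqref{eq:fine}.
\end{enumerate}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:euclid}]
Let $\lambda=|x-x'|>0$. Shifting one coordinate by $t$ turns the distance into $f(t)=\{(t+\alpha)^2+\beta^2\}^{1/2}$, where $\alpha,\beta$ are real and $\alpha^2+\beta^2=\lambda^2$. The radicand equals $(t+\alpha+\mathrm i\beta)(t+\alpha-\mathrm i\beta)$. In the complex disc $|t|<\lambda$ it has no zero and has modulus at most $4\lambda^2$. So $f$ extends holomorphically to this disc with $|f|\le2\lambda$. Cauchy's estimate gives $|f^{(j)}(0)|\le2\,j!\,\lambda^{1-j}$.
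\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
Distances within $[-n,n]^{p_\nu}$ are at most $2\sqrt d\,n$. Each factor of $F$ therefore has modulus at most $8\sqrt d\,n$.

(a) In some block the two points lie in near cubes at every level. The corresponding factor has modulus at most $16\sqrt d\,ns^{-L}$. Hence $|F(z_i,z_j)|\le128dn^2s^{-L}\le\delta/n$.

(b) We use two bounds for univariate interpolation at $L$ equally spaced nodes on an interval of length $h$. The remainder is at most $h^L\sup|f^{(L)}|/L!$. The interpolation operator has norm, for the supremum norm, at most
\[
\sum_{j=0}^{L-1}\frac{(L-1)^{L-1}}{j!\,(L-1-j)!}=\frac{\{2(L-1)\}^{L-1}}{(L-1)!}\le(2e)^{L-1}\le6^L.
\]
The latter follows by scaling the nodes to $0,\dots,L-1$ and bounding each Lagrange polynomial.

Regard $F$ as a function on the closure of $Q\times Q'$. It is $L$ times continuously differentiable there, by \eqref{eq:sep}. Let $I_\mu$ interpolate in one coordinate, which belongs to block $\nu$, say. Only the factor $K^\nu$ depends on this coordinate. By \eqref{eq:regular} and \eqref{eq:sep},
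\[
\|F-I_\mu F\|_\infty\le8\sqrt d\,n\cdot\sup\left\{4|z^\nu-z'^\nu|\Big(\frac{h_{k_\nu}}{|z^\nu-z'^\nu|}\Big)^L\right\}\le64dn^2s^{-L}.
\]
For any $t\le2D$ distinct coordinates we have
\[
F-I_1\cdots I_tF=\sum_{\mu=1}^tI_1\cdots I_{\mu-1}(F-I_\mu F).
\]
The norm of this function is at most $2D\cdot6^{2DL}\cdot64dn^2s^{-L}=\delta/n$. Evaluate it at $(z,z_j)$ and sum over $z_j\in Q'$. Interpolating in the coordinates of the second argument gives the claim for $F_{Q'}$. Interpolating in all coordinates gives the claim for $I_QF_{Q'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fine}]
For each $j$, either $(i,j)$ is unresolved or $z_j$ lies in exactly one of the boxes $Q'$ in \eqref{eq:fine}. Summing the bounds of Lemma \ref{lem:interp} gives $|R_i^*-R_i|\le\delta$.

For every coordinate $u$ of every observation, compute the first $L+1$ digits of $(u+n)/(2n)$ in base $s$. This takes $O(nL)$ operations and needs integer parts only of numbers in $[0,s)$. These are available because, in our uses, $s$ is at most $n$ or depends only on $p$ and $q$.

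Fix $\bk$. A $\bk$-box is named by a string of $O(L)$ digits. Radix sorting orders $N$ such strings in $O(L(N+s))$ operations. So the observations can be grouped by box in $O(L(n+s))$ operations. At a given point, the univariate Lagrange polynomials take $O(L^2)$ operations and their products take $O(L^D)$. Since $D\ge2$, the weights of all nonempty boxes take $O(nL^D)$ operations.

For each $i\in S$, list the names of the partners of $Q_\bk(i)$. Arithmetic on the digit strings does this in $O(GL)$ operations per index. Sorting all these names together with the names of the nonempty boxes matches each nonempty partner with its weights, in $O(L(n+s+G|S|))$ operations. Each value $F_{Q'}(z_i)$ then takes $O(L^D)$ operations. There are at most $(L+1)^2$ choices of $\bk$, and the stated total follows.
\end{proof}

The last two proofs share a construction. By symmetry, assume $p=d$. Let $y_i=0$ for $i\le n/2$, let the other $y_i$ equal a fixed unit vector, and let $b_{ij}=|y_i-y_j|$. For any symmetric matrix $(a_{ij})$ with zero diagonal, collecting the coefficient of $a_{ij}$ in \eqref{eq:Omega} gives
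\begin{equation}\label{eq:linear}
\Omega_n=\frac2{n(n-3)}\sum_{i<j}a_{ij}\widetilde B_{ij},\qquad
\widetilde B_{ij}=b_{ij}-\frac{b_{i\cdot}+b_{j\cdot}}{n-2}+\frac{b_{\cdot\cdot}}{(n-1)(n-2)}.
\end{equation}
Here $b_{ij}\in\{0,1\}$, $b_{i\cdot}=n/2+O(1)$ and $b_{\cdot\cdot}=n^2/2+O(1)$. Thus $\widetilde B_{ij}=b_{ij}-1/2+O(1/n)$, and for large $n$,
\begin{equation}\label{eq:quarter}
|\widetilde B_{ij}|\ge1/4\qquad\text{for all }i\ne j.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $g=\lceil n^{1/d}\rceil$ and $h=1/g$, so that $h\ge n^{-1/d}/2$. Traverse the grid $h\{0,\dots,g-1\}^d$ back and forth, visiting every point once in steps of length $h$. Let $x_1,\dots,x_n$ be the first $n$ points visited. With the $y_i$ chosen above, $0<\sigma_x\sigma_y\le\sqrt d$. The set
\[
\mathcal P=\{(i,j):1\le i<j\le n,\ j-i\le4A\}
\]
has at least $4A(n-4A)\ge2An$ elements when $n\ge8A$.

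Fix an infinitely differentiable function $\psi$ on $\R^d$ with $\psi(0)=1$ and support in the ball of radius $1/4$ about the origin. Put $\psi_i(x)=\psi((x-x_i)/h)$ and
\[
\Psi_{ij}(x,x')=\psi_i(x)\psi_j(x')+\psi_j(x)\psi_i(x'),\qquad(i,j)\in\mathcal P.
\]
These functions have disjoint supports, on which $h/2\le|x-x'|\le(4A+1)h$. Their partial derivatives of order $l\le L$ are $O(h^{-l})$. Hence there is $\kappa=\kappa(d,L,A)>0$ such that
\[
\kappa h\,|\partial_u^l\Psi_{ij}(x,x')|\le2|x-x'|^{1-l},\qquad0\le l\le L,\quad x\ne x'.
\]
By Lemma \ref{lem:euclid}, the kernel
\[
K_\zeta(x,x')=|x-x'|+\kappa h\sum_{(i,j)\in\mathcal P}\zeta_{ij}\Psi_{ij}(x,x')
\]
is $L$-regular for every choice of signs $\zeta_{ij}=\pm1$. Take $K_1=K_\zeta$, and let $K_2$ be the Euclidean distance. By \eqref{eq:linear} and \eqref{eq:quarter}, $\Omega_n$ is an affine function of the signs, and every sign has a coefficient of modulus at least $\beta=\kappa h/(2n^2)$.

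One evaluation of $K_\zeta$ depends on at most one sign, determined by the point of evaluation. We reveal that sign to the algorithm. When the algorithm stops, at least $An$ signs have not been revealed.

If the algorithm is deterministic, its output is the same for all values of the unrevealed signs. As these signs vary, the largest and smallest values of $\Omega_n$ differ by at least $2An\beta$. So the error is at least $An\beta\ge(A\kappa/4)n^{-1-1/d}$ for some $\zeta$.

If the algorithm is randomized, choose the signs independently and uniformly. Condition on the random choices of the algorithm and on the revealed signs. The output is then fixed, while the other signs remain independent and uniform. The conditional mean squared error is therefore at least $An\beta^2$. By averaging, some $\zeta$ has root mean squared error at least $\sqrt{An}\,\beta\ge(\sqrt A\,\kappa/4)n^{-3/2-1/d}$. Since $\sigma_x\sigma_y\le\sqrt d$, both claims follow.
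\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:roots}]
Fix the $y_i$ as above, and let $N=n(n-1)/2$. Let $\mathbb F$ be the field of real rational functions in the coordinates of $x_1,\dots,x_n$. For $i<j$ put $f_{ij}=|x_i-x_j|^2$. The real zero set of $f_{ij}$ has codimension $d\ge2$, so $f_{ij}$ has no real linear factor and is irreducible. No two of these polynomials are proportional. By unique factorization, no nonempty product of distinct $f_{ij}$ is a square in $\mathbb F$.

By Kummer theory, the $\sqrt{f_{ij}}$ generate a Galois extension of $\mathbb F$ of degree $2^N$. They are linearly independent over $\mathbb F$, and the automorphisms change their signs independently. By \eqref{eq:linear} and \eqref{eq:quarter}, $\Omega_n$ is a linear combination of them in which every coefficient is a nonzero constant. It has $2^N$ distinct conjugates, and hence degree $2^N$ over $\mathbb F$.

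Start from an open ball of inputs on which the $x_i$ are distinct, and follow the algorithm step by step. We shrink the ball so that all its inputs follow the same path and every stored number is a real analytic function on it. This is possible for two reasons. First, an analytic function either vanishes identically or has a constant nonzero sign on a smaller ball, which handles comparisons, divisions and square roots. Second, it is either constant or takes a noninteger value, so its integer part is constant on a smaller ball. Array addresses are integer-valued analytic functions, and so are constant.

After finitely many steps, the output equals $\Omega_n$ on a ball. Suppose that $t$ square roots were taken. Inside the field of fractions of the analytic functions on this ball, the output lies in a field obtained from $\mathbb F$ by $t$ extensions of degree at most two. Thus $2^t\ge2^N$.
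\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Bakhvalov, N. S. (1959), ``On the approximate calculation of multiple integrals'' (in Russian), \emph{Vestnik MGU, Ser.\ Mat.\ Mekh.\ Astron.\ Fiz.\ Khim.}, 4, 3--18.
\item Barnes, J., and Hut, P. (1986), ``A hierarchical $O(N\log N)$ force-calculation algorithm,'' \emph{Nature}, 324, 446--449.
\item Bentley, J. L., and Maurer, H. A. (1980), ``Efficient worst-case data structures for range searching,'' \emph{Acta Informatica}, 13, 155--168.
\item Chaudhuri, A., and Hu, W. (2019), ``A fast algorithm for computing distance correlation,'' \emph{Computational Statistics and Data Analysis}, 135, 15--24.
\item Choi, I., Pandey, S., and Sarkar, P. (2026), ``Minimax-optimal kernel two-sample testing in sub-quadratic time,'' arXiv:2612.05470.
\item Fong, W., and Darve, E. (2009), ``The black-box fast multipole method,'' \emph{Journal of Computational Physics}, 228, 8712--8725.
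\item Greengard, L., and Rokhlin, V. (1987), ``A fast algorithm for particle simulations,'' \emph{Journal of Computational Physics}, 73, 325--348.
\item Heinrich, S. (1998), ``Monte Carlo complexity of global solution of integral equations,'' \emph{Journal of Complexity}, 14, 151--175.
\item Huang, C., and Huo, X. (2017), ``A statistically and numerically efficient independence test based on random projections and distance covariance,'' arXiv:1701.06054.
\item Huo, X., and Sz\'ekely, G. J. (2016), ``Fast computing for distance covariance,'' \emph{Technometrics}, 58, 435--447; arXiv:1410.1503.
\item Madan, A., Sharp, N., Williams, F., Museth, K., and Levin, D. I. W. (2025), ``Stochastic Barnes--Hut approximation for fast summation on the GPU,'' arXiv:2506.02219.
\item Shamos, M. I., and Yuval, G. (1976), ``Lower bounds from complex function theory,'' in \emph{Proceedings of the 17th Annual Symposium on Foundations of Computer Science}.
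\item Sz\'ekely, G. J., and Rizzo, M. L. (2014), ``Partial distance correlation with methods for dissimilarities,'' \emph{The Annals of Statistics}, 42, 2382--2412.
\item Sz\'ekely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007), ``Measuring and testing dependence by correlation of distances,'' \emph{The Annals of Statistics}, 35, 2769--2794.
\item Zhang, Q., Filippi, S., Gretton, A., and Sejdinovic, D. (2018), ``Large-scale kernel methods for independence testing,'' \emph{Statistics and Computing}, 28, 113--130.
\end{list}

\end{document}
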